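# The Exact Time Exponent of Annealed Langevin Dynamics for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Jalal, Arvinte, Daras, Price, Dimakis and Tamir showed that posterior sampling needs only $O(K)$ Gaussian measurements even when the prior gives mass $e^{-K}$ to the neighborhood of the true image. They compute their reconstructions by annealed Langevin dynamics. We determine how long that algorithm must run to meet the same guarantee. With exact scores, small steps, and a fixed ratio $R=N/M$ of unknowns to Gaussian measurements, its worst-case integration time has exponent $E(R)K$, where

$$
E(R)=\begin{cases}0, & 1<R\le 2,\\ (R-2)/(R-1), & 2\le R\le 3,\\ (R-1)/4, & R\ge 3.\end{cases}
$$

The upper bound holds for every prior of polynomially bounded support, down to inverse-polynomial accuracy, when $\log N\ll K\ll M$. The matching lower bound holds for every measurement ensemble and every small-step schedule, fixed before the run, whose smoothing level never increases. It needs no distribution shift. For $R>5$, the algorithm is exponentially slower in the worst case than drawing images from the prior and keeping the best fit.

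## 1 Introduction

A generative prior can be trained once and then used with many measurement processes. Jalal et al. [1] demonstrated this for MRI, and found that a prior trained on brains also reconstructs knees and abdomens. Their Theorem 3.3 offers an explanation: under Gaussian measurements, posterior sampling pays only logarithmically for a prior that underweights the true distribution.

That theorem concerns exact samples from the posterior. The algorithm in [1] is an annealed Langevin iteration, and nothing in the theorem bounds its running time. One could hope that a good schedule makes the guarantee efficient.

In this paper we find exactly how much a schedule can achieve. The answer depends on the undersampling ratio $R$, which does not appear in the statistical guarantee at all.

### 1.1 Contributions

- We give a schedule that attains the recovery guarantee for all boundedly supported priors, with Gaussian measurements and exact scores, in integration time $e^{(E(R)+o(1))K}$. We assume no log-concavity, separation or smoothness of the prior.
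- For $R>2$ and any measurement ensemble, we construct one prior on which every small-step schedule with a smaller exponent fails with probability close to one. The smoothing level may drop abruptly, and the likelihood weight may vary arbitrarily.
- We identify two different bottlenecks. For $2<R<3$, the cost is that of reaching the true mode. For $R>3$, the true mode is reached fastest at a smoothing level where the dynamics leaves it faster still. This second effect makes the exponent grow without bound.

### 1.2 Related Work

Recovery guarantees for exact posterior sampling appear in [2, 1], and Adcock and Huang [3] extend them to general forward operators. Posterior sampling is computationally hard in general [4, 5]. Those reductions use specially chosen measurement operators, and do not give the running time of this algorithm under random measurements.

Annealed Langevin dynamics for score-based models is due to Song and Ermon [6]. Xun, Gupta and Price [7] prove polynomial bounds for a variant under global or local log-concavity. Parulekar et al. [8] sample the posterior of a smoothed prior. Closest to our setting, Lee, Xu and Chi [9] prove that the iteration of [1] recovers sparse signals in polynomial time under a Bernoulli–Gaussian prior. Our lower bound shows that their conclusion cannot extend to general priors. Exponential lower bounds for a different annealing path appear in [10]. We know of no earlier matching exponents for the present problem.

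Several of our tools are classical. Barrier heights govern simulated annealing on a fixed landscape [11, 12]; here we also optimize over landscapes, in growing dimension. Lemma A.2 is a mean-difference estimate of the kind used in [13, 14]. Applying a Poincaré inequality only on small sets is the spectral profile method [15]. The position of the first transition, $R=2$, parallels the step-size condition for projected gradient descent [16].

## 2 System Model and Algorithm

### 2.1 Measurements

We observe $y=Ax^*+w$, where $A\in\mathbb R^{M\times N}$ and $N=RM$ for a fixed $R>1$. For single-coil MRI, $R$ corresponds to the acceleration factor. In the *Gaussian model* of [1], the entries $A_{ij}\sim\mathcal N(0,1/M)$ and $w_i\sim\mathcal N(0,\sigma^2/M)$ are independent.

### 2.2 Annealed Langevin Dynamics

Let $D_\beta(x)$ be the mean of $u\sim\nu$ given $u+\mathcal N(0,\beta^2I)=x$. The score of the smoothed prior is $(D_\beta(x)-x)/\beta^2$. Equation (4) of [1] starts at $x_0\sim\mathcal N(0,I)$ and iterates

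$$
x_{t+1}=x_t+\eta_t\left(\frac{D_{\beta_t}(x_t)-x_t}{\beta_t^2}+\frac{A^\top(y-Ax_t)}{\gamma_t^2+\sigma^2/M}\right)+\sqrt{2\eta_t}\,\zeta_t, \tag{1}
$$

with independent $\zeta_t\sim\mathcal N(0,I)$. We take the output to be the denoised iterate $\widehat x=D_{\beta_T}(x_T)$.

A *schedule* is a choice of $T$, $\eta_t>0$, $\gamma_t$ and $\beta_0\ge\dots\ge\beta_T>0$. It may depend on $\nu,A,y$, but not on $x_0$ or the $\zeta_t$. Put

$$
a_t=\frac{\eta_t}{\beta_t^2},\qquad b_t=\frac{\eta_t}{\gamma_t^2+\sigma^2/M}.
$$

The schedule has *step bound* $h$ if $a_t+b_t\|A\|^2\le h$ for all $t$. The *duration*, or integration time, of a set of steps is the sum of their $a_t$. We write $\tau$ for the total duration. When $h\le1$ we have $T\ge\tau$, so a lower bound on duration is also one on score evaluations.

## 3 Theoretical Results

**Background and Notation.** We write $\mathcal B(x,\varepsilon)$ for a closed Euclidean ball, $A^+$ for the pseudoinverse, and $\rho=1/R$. The only relation we assume between the prior and the truth is

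$$
\nu(\mathcal B(x^*,\varepsilon))\ge e^{-K}. \tag{2}
$$

This covers the distribution shifts of [1]. By Lemma A.1, if $x^*\sim\mu$ and $\mu,\nu$ are close in their $(\delta,\alpha)$-$\mathcal W_\infty$ divergence, then (2) holds at a comparable radius, with probability $1-3\delta$, for

$$
K=\log\frac1{1-\alpha}+\log\operatorname{Cov}_{\sigma,\delta}(\mu)+\log\frac1\delta .
$$

Here $\operatorname{Cov}_{\sigma,\delta}(\mu)$ is the least number of $\sigma$-balls covering mass $1-\delta$.

**One schedule for all priors.** Our first result says that slow geometric annealing, with a large constant weight on the likelihood, attains the exponent $E(R)$.

**Theorem 3.1.** *Fix $R>1$ and $E'>E(R)$. There are $c,C>0$ such that the following holds. Suppose that*

$$
B\ge2,\qquad 1/B\le\varepsilon+\sigma\le B,\qquad K\ge C\log(NB),\qquad M\ge CK .
$$

*There is a schedule with arbitrarily small steps and $\tau\le e^{E'K}$, depending only on these parameters, such that for every $\nu$ supported in $\mathcal B(0,B)$ and every $x^*$ satisfying (2), the Gaussian model gives*

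$$
\Pr\big[\|\widehat x-x^*\|\le C(\varepsilon+\sigma)\big]\ge1-e^{-cK}.
$$

*If $R<2$, then $\tau\le\operatorname{poly}(NB)$. For every $R$, one can take $T\le\tau^2\operatorname{poly}(NB/\delta)$ at the cost of an additional failure probability $\delta$.*

**One prior for all schedules.** Our main result says that this exponent cannot be improved, even by changing the measurements.

**Theorem 3.2.** *Fix $R>2$, $0<E'<E(R)$ and $\delta>0$. There are $h,C>0$ such that the following holds. Let $K\ge C$ and $M\ge CK$, and let $A$ be any random $M\times N$ matrix. There is a prior $\nu$, consisting of atoms of mass at least $e^{-K}$ in the unit ball, with the following property.*

*Let $x^*\sim\nu$ be independent of $A$, and suppose $\Pr[\|A^+w\|>h]\le h$. Then every schedule with step bound $h$ and $\tau\le e^{E'K}$ satisfies*

$$
\Pr\big[\min\{\|\widehat x-x^*\|,\ \|x_T-x^*\|\}\le1/2\big]\le\delta .
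$$

*If $E'<(R-2)/(4R)$, the same holds for every schedule with step bound $1$ and $\tau\le e^{E'K}$.*

In the Gaussian model, the noise condition holds when $\sigma$ is a small constant. Every atom satisfies (2) with $\varepsilon=0$, so the two theorems apply to the same instances. The proof also works when $x^*$ is any fixed nonzero atom. Hence either term, $\log\frac1{1-\alpha}$ or $\log\operatorname{Cov}$, can cause the full cost on its own.

**Where the exponent comes from.** This paragraph is intuition only. The hard prior has an atom at $0$ and many nearly orthogonal unit atoms, each lighter by a factor of about $e^{-K}$. One of the unit atoms is $x^*$. While the denoiser returns $0$, the data can pull $\langle x_t,x^*\rangle$ only up to $\rho$. The denoiser switches to $x^*$ at $s=\frac12+z$, where $z=K\beta^2$. Noise must cross the gap in either direction, so the logarithms of the entry and exit times, divided by $K$, are

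$$
F_{\rm in}=\frac{(s-\rho)^2}{2(1-\rho)z},\qquad F_{\rm out}=\frac{(1-s)^2}{2(1-\rho)z}.
$$

Entering is useful only when $F_{\rm out}\ge F_{\rm in}$, that is, when $z\le\rho/2$. The minimum of $F_{\rm in}$ under this constraint is $E(R)$, and the constraint binds exactly when $R\ge3$.

**Comparison with guessing.** Draw $\lceil Ke^K\rceil$ samples from $\nu$ and keep the one with the smallest residual. By (2), some sample is within $\varepsilon$ of $x^*$ with probability $1-e^{-K}$. With high probability, $O(K)$ Gaussian measurements preserve the distances from all the samples to $x^*$ up to a factor of two. So guessing achieves error $O(\varepsilon+\sigma)$ with exponent $1$. Annealed Langevin dynamics has a larger exponent for every $R>5$; for example, $E(8)=7/4$.

## 4 Limitations

The exact exponent concerns duration at small step sizes. For the number of iterations, we only place the exponent between $E(R)$ and $2E(R)$. The upper bound needs exact scores and Gaussian measurements.

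The lower bound is a worst-case statement about iteration (1). It does not cover step bounds above $1$, reheating, or weights that depend on the iterate. It is not a hardness result for recovery: in the Gaussian model, $D_\beta(A^\top y)$ with small $\beta$ solves our instance. Finally, with several coils, $N/M$ is smaller than the k-space acceleration factor.

## 5 Conclusions

For exact posterior sampling, a rare image costs a logarithmic number of measurements. For small-step annealed Langevin dynamics, it costs in the worst case a time equal to its inverse prior mass raised to the power $E(R)$. Beyond $R=2$, an efficient guarantee therefore requires structure in the prior, as in [7, 9], or a change to the algorithm.

## A Appendix: Upper Bound

**Lemma A.1.** *Suppose $\mu=(1-\delta)\mu'+\delta\mu''$ and $\nu=(1-\alpha)\nu'+\alpha\nu''$, with $\mathcal W_\infty(\mu',\nu')\le\varepsilon$. With probability at least $1-3\delta$ over $x^*\sim\mu$,*

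$$
\nu(\mathcal B(x^*,2\sigma+\varepsilon))\ge\delta(1-\alpha)/\operatorname{Cov}_{\sigma,\delta}(\mu).
$$

*Proof.* Take an optimal cover, and discard the balls of $\mu'$-mass below $\delta/\operatorname{Cov}_{\sigma,\delta}(\mu)$. The events that $x^*$ comes from $\mu''$, is uncovered, or comes from $\mu'$ and lies in a discarded ball each have probability at most $\delta$. Otherwise $x^*$ lies in a retained ball, whose $\mu'$-mass the coupling moves by at most $\varepsilon$. ∎

**Lemma A.2.** *Let $G_0,G_1$ be Gaussians with a common covariance $0\prec\Sigma\preceq\beta^2I$, whose means are at Mahalanobis distance at most $d$. Let $g$ be bounded and locally Lipschitz with $G_0(g=0)\ge\frac12$, and put $\mathcal D_i=\beta^2\int\|\nabla g\|^2dG_i$. For $\ell\ge0$ and $\chi=\frac12(d/2-\ell/d)_+^2$,*

$$
\int g^2dG_0\le2\mathcal D_0,\qquad \int g^2dG_1\le6(1+d)e^{\chi}(\mathcal D_1+e^\ell\mathcal D_0).
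$$

*Proof.* The Gaussian Poincaré inequality gives $\operatorname{Var}_i g\le\mathcal D_i$. Cauchy–Schwarz gives $(\mathbb E_0g)^2\le\frac12\mathbb E_0g^2$. This proves the first claim, and also $(\mathbb E_0g)^2\le\mathcal D_0$.

Whiten and rotate so that $G_0=\mathcal N(0,I)$ and $G_1=\mathcal N(de_1,I)$. We may take the distance to equal $d$, since the bound increases with $d$. Let $\bar g(t)$ be the average of $g$ over all coordinates but the first. Let $\varphi,\Phi$ be the normal density and distribution function, and put $p(t)=\varphi(t-d)+e^\ell\varphi(t)$. Jensen's inequality gives $\int(\bar g')^2p\le\mathcal D_1+e^\ell\mathcal D_0$. Therefore

$$
(\mathbb E_1g-\mathbb E_0g)^2=\Big(\int\bar g'(t)[\Phi(t)-\Phi(t-d)]\,dt\Big)^2\le(\mathcal D_1+e^\ell\mathcal D_0)\int\frac{[\Phi(t)-\Phi(t-d)]^2}{p(t)}dt .
$$

Since $\Phi\le\sqrt{\pi/2}\,\varphi$ on $(-\infty,0]$, the ranges $t\le0$ and $t\ge d$ each contribute at most $1$ to the last integral.

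On $[0,d]$ we have $p\ge e^{-\chi}/\sqrt{2\pi}$. Indeed, if $\ell\le d^2/2$, both terms of $p$ take this value at $t=d/2+\ell/d$, and one increases while the other decreases. If $\ell>d^2/2$, the second term alone suffices. So the integral is at most $2+3de^\chi$. The second claim now follows from $\mathbb E_1g^2\le\mathcal D_1+2(\mathbb E_0g)^2+2(\mathbb E_1g-\mathbb E_0g)^2$. ∎

### A.1 Proof of Theorem 3.1

**Parameters.** For $\kappa>1$ define

$$
e_R(\kappa)=\frac{(1+(R-2)\kappa)_+^2}{4(R-1)\kappa}.
$$

Its infimum is $E(R)$: let $\kappa\to\infty$ for $R\le2$, take $\kappa=1/(R-2)$ for $2<R<3$, and let $\kappa\to1$ for $R\ge3$. Fix $\kappa$ with $e_R(\kappa)<E'$. If $R<2$, also require $1+(R-2)\kappa<0$. We then fix, in order, a small $\theta<\min\{1,(\kappa-1)/2\}$ and large constants $\Lambda,C_1,C$.

We use levels $\beta\ge\beta_{\min}=C_1(\varepsilon+\sigma)/\sqrt K$, and set $\gamma^2+\sigma^2/M=\beta^2/\Lambda$. This is possible because $M\ge CK$.

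**The measurement event.** Let $\Pi$ project onto the row space of $A$, and put $\tilde x=x^*+A^+w$ and $H=(I+\Lambda A^\top A)^{-1}$. Call $u$ *regular* if $\|\Pi(u-x^*)\|^2\ge(1-\theta/2)\rho\|u-x^*\|^2$. Each fixed $u$ is regular with probability $1-e^{-\Omega(M)}$, as $\Pi$ is a uniformly random projection. By Markov's inequality and standard Gaussian bounds [18], the following hold with probability $1-e^{-\Omega(M)}$:

- The irregular points have $\nu$-mass at most $e^{-(\kappa+\theta)K}$.
- The singular values of $A$ lie in $[(\sqrt R-1)/2,\ 2\sqrt R+2]$, and $\|w\|\le2\sigma$.

Condition on such $A,w$. Then $y=A\tilde x$, and our choices of $\Lambda$ and $C_1$ ensure

$$
I-H\succeq(1-\theta/2)\Pi,\qquad \|\tilde x-x^*\|+\varepsilon\le\theta\beta\sqrt K. \tag{3}
$$

**The target at level $\beta$.** Completing the square gives

$$
U(x,u):=\tfrac12\|x-u\|^2+\tfrac\Lambda2\|Ax-y\|^2=\tfrac12(x-m_u)^\top H^{-1}(x-m_u)+V(u),
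$$

where $m_u=\tilde x+H(u-\tilde x)$ and $V(u)=\frac12\|(I-H)^{1/2}(u-\tilde x)\|^2$. Define the unnormalized mixture

$$
\pi_\beta=\int G_u\,W(du),\qquad G_u=\mathcal N(m_u,\beta^2H),\qquad W(du)=e^{-V(u)/\beta^2}\nu(du).
$$

Iteration (1) is the Euler scheme, with time steps $a_t$, for

$$
dX_s=\beta^2\nabla\log\pi_\beta(X_s)\,ds+\sqrt2\,\beta\,d\mathsf B_s, \tag{4}
$$

where $\mathsf B$ is Brownian motion.

Call $u$ *near* if it is regular and $V(u)\le(\kappa+\theta)K\beta^2$, and *far* otherwise. By (2) and (3),

$$
W(\text{far})\le2e^{-(\kappa+\theta)K},\qquad W(\mathcal B(x^*,\varepsilon))\ge e^{-(1+\theta)K}. \tag{5}
$$

For near $u$, put $Z=\|(I-H)^{1/2}(u-x^*)\|^2$. By (3) and regularity,

$$
Z\le(2\kappa+O(\theta))K\beta^2,\qquad \|u-x^*\|^2\le\frac{R}{1-\theta}Z. \tag{6}
$$

Also $\|H^{1/2}(u-x^*)\|^2=\|u-x^*\|^2-Z$. So for $u'\in\mathcal B(x^*,\varepsilon)$, the Mahalanobis distance $\|H^{1/2}(u-u')\|/\beta$ between $G_u$ and $G_{u'}$ is at most a number $d$ with

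$$
d^2=(2(R-1)\kappa+O(\theta))K .
$$

Set $\ell=(\kappa-1-2\theta)K$, let $\chi$ be as in Lemma A.2, and put $\Gamma=14(1+d)e^\chi$. As $\theta\to0$, we have $\chi/K\to e_R(\kappa)$. Choose $\theta$ so that $\chi/K<E'$, and so that $\chi=0$ if $R<2$.

The mixture may have a very poor spectral gap. The next lemma shows that its small sets can nevertheless be escaped, because the components close to $x^*$ outweigh them.

**Lemma A.3.** *If $g$ is locally Lipschitz, $0\le g\le e^{\kappa K+1}$, and $\pi_\beta(g>0)\le e^{-\kappa K}$, then*

$$
\int g^2d\pi_\beta\le\Gamma\beta^2\int\|\nabla g\|^2d\pi_\beta+15e^{(\kappa-\theta)K}.
$$

*Proof.* Write $\mathcal D_u=\beta^2\int\|\nabla g\|^2dG_u$ and $\mathcal D=\int\mathcal D_u\,W(du)$. Let $\mathcal O=\{u:G_u(g>0)>\frac12\}$, so that $W(\mathcal O)\le2e^{-\kappa K}$. By (5), the set $\mathcal T=\mathcal B(x^*,\varepsilon)\setminus\mathcal O$ satisfies

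$$
W(\mathcal T)\ge2e^{-(1+2\theta)K}\ge e^\ell W(\mathcal O).
$$

By Lemma A.2, points outside $\mathcal O$ contribute at most $2\mathcal D$ to $\int g^2d\pi_\beta$. By (5), far points contribute at most $2e^2e^{(\kappa-\theta)K}$. For near $u\in\mathcal O$, apply Lemma A.2 to $G_{u'}$ and $G_u$, and average over $u'\in\mathcal T$ with weights $W$:

$$
\int g^2dG_u\le6(1+d)e^\chi\big(\mathcal D_u+e^\ell\mathcal D/W(\mathcal T)\big).
$$

These points therefore contribute at most $12(1+d)e^\chi\mathcal D$. ∎

For a probability measure $q$, let $\operatorname{ex}_\beta(q)$ be the total mass of $(q-e^{\kappa K}\pi_\beta)_+$. We keep this excess small throughout the run, which is much weaker than mixing.

**Lemma A.4.** *Let $\beta'\ge\beta_{\min}$ satisfy $\beta'^{-2}=(1+\frac1{2N})\beta^{-2}$. Start from $q$ and run (4) at level $\beta'$ for time at least $\Gamma K$. The resulting law $q'$ satisfies*

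$$
\operatorname{ex}_{\beta'}(q')\le\operatorname{ex}_\beta(q)+5e^{-\theta K/2}.
$$

*Proof.* The measure $\pi_\beta$ is the $x$-marginal of

$$
\mathcal J_\beta(dx,du)=\det(2\pi\beta^2H)^{-1/2}e^{-U(x,u)/\beta^2}dx\,\nu(du).
$$

On $\{U\le2N\beta^2\}$ we have $\mathcal J_\beta\le e\,\mathcal J_{\beta'}$. Since $\int e^{U/(2\beta^2)}d\mathcal J_\beta\le2^{N/2}$, the complement has mass at most $e^{-N/2}$. So after discarding mass at most $\operatorname{ex}_\beta(q)+e^{\kappa K-N/2}$ from $q$, we are left with $\phi_0\pi_{\beta'}$, where $0\le\phi_0\le e^{\kappa K+1}$ and $\int\phi_0\,d\pi_{\beta'}\le1$.

The drift of (4) is smooth and globally Lipschitz, and the diffusion is reversible for $\pi_{\beta'}$. The remaining measure thus evolves as $\phi_s\pi_{\beta'}$, where $\phi_s$ obeys the same two bounds and is smooth for $s>0$. Put $g_s=(\phi_s-e^{\kappa K})_+$. By Markov's inequality, Lemma A.3 applies to $g_s$, so

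$$
\frac{d}{ds}\int g_s^2\,d\pi_{\beta'}=-2\beta'^2\int\|\nabla g_s\|^2d\pi_{\beta'}\le-\frac2\Gamma\Big(\int g_s^2\,d\pi_{\beta'}-15e^{(\kappa-\theta)K}\Big).
$$

The integral starts at or below $e^{\kappa K+1}$, so it is at most $16e^{(\kappa-\theta)K}$ for $s\ge\Gamma K$. Cauchy–Schwarz on $\{g_s>0\}$ gives $\int g_s\,d\pi_{\beta'}\le4e^{-\theta K/2}$. Adding back the discarded mass finishes the proof. ∎

*Proof of Theorem 3.1.* Use the geometric sequence of levels from Lemma A.4, starting at some $\beta_0\in[2B,4B]$ and ending at $\beta_{\min}$. There are $O(N\log(NB))$ levels. Spend time $\lceil\Gamma K\rceil$ at each. Then $\tau\le\operatorname{poly}(NB)e^\chi\le e^{E'K}$, and $\tau$ is polynomial if $R<2$.

*The first level.* The Jacobian of $D_\beta$ is a conditional covariance divided by $\beta^2$, so it lies between $0$ and $(B^2/\beta^2)I$. Hence $-\beta_0^2\nabla^2\log\pi_{\beta_0}\succeq\frac34I$. By the Bakry–Émery theorem [17], the KL divergence to the normalized target decays as $e^{-3s/2}$. By convexity, it is initially at most $\sup_u\operatorname{KL}(\mathcal N(0,I)\|G_u)\le\operatorname{poly}(NB)$. The normalized target has zero excess by (5). So the excess after this level is at most $e^{-K/2}$, by Pinsker's inequality.

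*The last level.* By Lemma A.4, the final excess is at most $\operatorname{poly}(NB)e^{-\theta K/2}$. Under $\mathcal J_\beta$, the conditional mean of $u$ given $x$ is $D_\beta(x)$. Let $p(x)$ be the conditional probability that $u$ is far. Since $\int p\,d\pi_\beta=W(\text{far})$, the final state $X$ satisfies

$$
\mathbb E\,p(X)\le\operatorname{poly}(NB)e^{-\theta K/2}+2e^{-\theta K}.
$$

By (6), $\|D_{\beta_{\min}}(X)-x^*\|\le O(\varepsilon+\sigma)+3Bp(X)$. By Markov's inequality, the last term is at most $1/B\le\varepsilon+\sigma$ with probability $1-e^{-\Omega(K)}$.

*Discretization.* The drift $f(x)=D_\beta(x)-x-\Lambda A^\top A(x-\tilde x)$ is $\operatorname{poly}(NB)$-Lipschitz. It satisfies $\langle f(x),x-\tilde x\rangle\le-\frac12\|x-\tilde x\|^2+O(B^2)$, so $\mathbb E\|X_s\|^2\le\operatorname{poly}(NB)$ at all times. Take a constant step $a$ with $1/a$ an integer. By Girsanov's theorem, the KL divergence from the diffusion to its Euler scheme is at most

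$$
\int_0^\tau\frac{\mathbb E\|f(X_s)-f(X_{a\lfloor s/a\rfloor})\|^2}{4\beta^2}\,ds\le a\tau\operatorname{poly}(NB).
$$

Pinsker's inequality gives the theorem for all sufficiently small $a$, and also the stated bound on $T$. ∎

## B Appendix: Lower Bound

It suffices to prove that the success probability tends to zero along any sequence with $K\to\infty$, $M/K\to\infty$ and $h\to0$. All $o(1)$ terms are uniform in $t$ and in the schedule. "With high probability" means with probability $1-o(1)$.

### B.1 The Hard Prior

Let $J=\lfloor e^K/2\rfloor$, and draw $u_1,\dots,u_J$ independently and uniformly from the unit sphere. Define

$$
\nu(\{0\})=\frac1K,\qquad \nu(\{u_j\})=\frac{1-1/K}{J},\qquad k=\log\frac{\nu(\{0\})}{\nu(\{u_1\})}=(1-o(1))K .
$$

Order an orthonormal eigenbasis of $A^\top A$ by increasing eigenvalue, and let $P_n$ project onto its first $n$ vectors. Put $\Pi=I-P_{N-M}$, so that $A(I-\Pi)=0$. By concentration on the sphere [18], each $u_i^\top P_nu_j$ deviates from its mean by more than $\epsilon$ with probability at most $2e^{-c\epsilon^2N}$. Since $K=o(N)$, a union bound gives, with high probability,

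$$
u_i^\top P_nu_j=\tfrac nN\mathbf 1_{i=j}+o(1)\qquad\text{for all }i,j,n .
$$

By Fubini's theorem, we can fix the $u_j$ so that this holds with high probability over $A$. This fixes $\nu$.

Condition on such an $A$, on $w$ with $\|A^+w\|\le h$, and on a nonzero $x^*$, which we label $u_1$. The schedule is now deterministic. Put $\tilde x=u_1+A^+w$, so that $A^\top y=A^\top A\tilde x$.

Suppose $\psi$ is nonnegative and nonincreasing on $[0,\|A\|^2]$. Then $\psi(A^\top A)$ is a nonnegative combination of the $P_n$ with $n\ge N-M$, of total weight $\psi(0)$. Hence, for $i\ne j$,

$$
|u_i^\top\psi(A^\top A)u_j|\le o(1)\psi(0),\qquad (1-\rho-o(1))\psi(0)\le u_j^\top\psi(A^\top A)u_j\le\psi(0). \tag{7}
$$

**Unrolling the iteration.** Write $D_{\beta_t}(x_t)=\sum_jp_j(t)u_j$, where $p_j(t)$ is the denoiser's posterior probability of $u_j$. Put

$$
Q_t=(1-a_t)I-b_tA^\top A,\qquad \Psi_{t,i}=\prod_{i<l<t}Q_l,\qquad \omega_{t,i}=\prod_{i<l<t}(1-a_l).
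$$

The step bound gives $0\preceq\Psi_{t,i}\preceq\omega_{t,i}I$. From (1),

$$
x_t=S_t\tilde x+\sum_{i<t}a_i\Psi_{t,i}D_{\beta_i}(x_i)+\xi_t,\qquad S_t=\sum_{i<t}b_i\Psi_{t,i}A^\top A, \tag{8}
$$

where $\xi_0=x_0$ and $\xi_{t+1}=Q_t\xi_t+\sqrt{2a_t}\,\beta_t\zeta_t$. Telescoping $\sum_i\Psi_{t,i}(I-Q_i)$ gives

$$
S_t+\sum_{i<t}a_i\Psi_{t,i}\preceq I,\qquad 0\preceq S_t\preceq\Pi. \tag{9}
$$

The process $\xi_t$ is centered Gaussian. By induction, its covariance is a nonnegative, nonincreasing function of $A^\top A$. The value $v_t$ of that function at zero satisfies $v_0=1$ and $v_{t+1}=(1-a_t)^2v_t+2a_t\beta_t^2$.

Write $x_t^j=\langle x_t,u_j\rangle$ and $\xi_t^j=\langle\xi_t,u_j\rangle$, and define

$$
z_t=k\beta_t^2,\qquad g_t=u_1^\top S_tu_1\le\rho+o(1),\qquad r_t=\sum_{i<t}a_i\omega_{t,i}\,p_1(i).
$$

Thus $r_0=0$ and $r_{t+1}=(1-a_t)r_t+a_tp_1(t)$. The number $r_t\in[0,1]$ measures how much weight the denoiser has recently given to the truth. We will show that $r_T=o(1)$ with high probability.

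### B.2 Proof of Theorem 3.2

**Lemma B.1.** *For every $t$, we have $\|x_t-\xi_t\|\le3$ and*

$$
x_t^1\le\xi_t^1+\min\{g_t+r_t,\ \rho+(1-\rho)r_t\}+o(1), \tag{10}
$$

$$
\log p_1(t)\le\frac{k}{z_t}\min\Big\{x_t^1-\tfrac12-z_t,\ \ \xi_t^1-\max_j\xi_t^j+6\Big\}. \tag{11}
$$

*Proof.* The norm bound follows from (8), since $\sum_ia_i\omega_{t,i}\le1$.

Take the inner product of (8) with $u_1$. The measurement noise contributes $o(1)$, and by (7) so do the atoms $u_j$ with $j\ne1$. What remains besides $\xi_t^1$ is $u_1^\top Zu_1$, where $Z=S_t+\sum_ia_ip_1(i)\Psi_{t,i}$. Clearly $Z\preceq S_t+r_tI$. Also $Z\preceq I$ by (9), and $Z$ acts as $r_t$ on the range of $I-\Pi$. Hence $Z\preceq\Pi+r_t(I-\Pi)$, which proves (10).

For (11), bound $p_1(t)$ by its ratio to the posterior probability of $0$ or of $u_j$. The logarithms of these ratios are $(x_t^1-\frac12)/\beta_t^2-k$ and $(x_t^1-x_t^j)/\beta_t^2$. ∎

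**Lemma B.2.** *For every constant $C_0$ there is $c>0$ such that, for every $t$,*

$$
\Pr\Big[\max_j\xi_t^j\le C_0\big(|\xi_t^1|+\sqrt{v_t}\big)\Big]\le e^{-ck}.
$$

*Proof.* By (7) and $\rho<\frac12$, the variances are at most $v_t$, and $\mathbb E(\xi_t^i-\xi_t^j)^2\ge v_t$ for $i\ne j$. Sudakov's inequality [18] gives $\mathbb E\max_j\xi_t^j\ge c_0\sqrt{v_tk}$. By Gaussian concentration, the maximum is at least half of this bound except with probability $e^{-\Omega(k)}$. Also $|\xi_t^1|\le c_0\sqrt{v_tk}/(4C_0)$ except with probability $e^{-\Omega(k)}$. ∎

Call step $t$ *hot* if $z_t>1$ or $v_t>1$, and *cold* otherwise. Since $z_t$ never increases, the recursion for $v_t$ shows that every step after a cold step is cold.

**Lemma B.3.** *At every hot step, $\mathbb Ep_1(t)=o(1)$. Consequently, $\mathbb Er_t=o(1)$ at every hot step and at the first cold step.*

*Proof.* Suppose $p_1(t)>e^{-k/4}$. By (11), $\max_j\xi_t^j\le\xi_t^1+6+z_t/4$. If $z_t\le1<v_t$, this implies the event of Lemma B.2 with $C_0=7$. If $z_t>1$, then (11) gives $x_t^1\ge\frac12+\frac34z_t$, and (10) gives $\xi_t^1\ge z_t/5$. This implies the same event with $C_0=33$. The claim about $r_t$ follows from its definition. ∎

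**Phases.** For $z\in[0,1]$ put $s(z)=\min\{1,\frac12+z\}$, and for $z>0$ put

$$
F_{\rm in}(z)=\frac{(s(z)-\rho)^2}{2(1-\rho)z},\qquad F_{\rm out}(z)=\frac{(1-s(z))^2}{2(1-\rho)z}.
$$

We have $F_{\rm in}>F_{\rm out}$ for $z>\rho/2$. On $(0,\rho/2]$, the function $F_{\rm in}$ is minimized at $z=\min\{\frac12-\rho,\rho/2\}$. The minimum is $(1-2\rho)/(1-\rho)$ if $R\le3$, and $(1-\rho)/(4\rho)$ if $R\ge3$. In both cases it equals $E(R)$. Thus $F_{\rm in}>\min\{E',F_{\rm out}\}$ on $(0,1]$, and $F_{\rm in}\to\infty$ as $z\to0$.

By uniform continuity away from zero, we can fix $\Delta>0$, $\theta\in(0,\frac12-\rho)$ and a finite partition of $(0,1]$ with the following property. For each of its intervals $(z^-,z^+]$, the numbers

$$
s=s(z^-)-\theta,\qquad F=\frac{(s-\rho)^2}{2(1-\rho)z^+},\qquad G=\frac{(1-s)^2}{2(1-\rho)z^-}
$$

satisfy

$$
F\ge\min\{E',G\}+2\Delta. \tag{12}
$$

Here $\rho<s<1$, and $G=\infty$ if $z^-=0$. A *phase* consists of the cold steps whose $z_t$ lies in one interval. These steps are consecutive. Within a phase, (11) gives

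$$
x_t^1\le s+\theta/2\quad\Longrightarrow\quad p_1(t)\le e^{-\theta k/2}. \tag{13}
$$

**Lemma B.4 (entering is slow).** *Fix a stretch of consecutive steps in one phase, of duration at most $2e^{(F-\Delta)k}$. With high probability, if $r_t=o(1)$ at some point of the stretch, then it remains $o(1)$ through the end of the stretch.*

*Proof.* Call $t$ *active* if $g_t+\xi_t^1\ge s$ and $\xi_t^1\ge\max_j\xi_t^j-7$. By (10), (11) and (13),

$$
t\text{ inactive and }r_t\le\theta/4\quad\Longrightarrow\quad p_1(t)\le e^{-\theta k/2}. \tag{14}
$$

So while $r_t\le\theta/4$, it exceeds its starting value by at most $e^{-\theta k/2}$ plus the duration of the active steps. It suffices to show that this duration has expectation $o(1)$.

At an active step, $\xi_t^1\ge s-\rho-o(1)$ is bounded below by a positive constant. Lemma B.2 therefore gives

$$
\Pr[t\text{ active}]\le e^{-ck}. \tag{15}
$$

This handles the first $\log k$ units of duration of the phase. After that, the noise from before the phase contributes variance at most $k^{-2}$ to $\xi_t^1$, since $v_t\le1$ when the phase starts.

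Next we bound the noise injected during the phase. Put $\Theta=z^+/(k(1-h/2))$. We claim that this noise has covariance at most $\Theta(I-S_t^2)$. Work on an eigenspace of $A^\top A$ with eigenvalue $\lambda$. Write $a=a_t$, $b=b_t\lambda$ and $q=1-a-b$, let $S\in[0,1]$ be the eigenvalue of $S_t$, and let $V$ be the variance. One step gives $S'=qS+b$ and $V'=q^2V+2a\beta_t^2$. The inequality $S^2+V/\Theta\le1$ holds at the start of the phase. It is preserved because $a\le h$:

$$
S'^2+V'/\Theta\le q^2+2qb+b^2+a(2-h)\le(1-a)^2+a(2-a)=1 .
$$

Put $\rho_1=u_1^\top\Pi u_1=\rho+o(1)$, and write $g_t=\rho_1m$ with $m\in[0,1]$. Cauchy–Schwarz gives $\|S_tu_1\|^2\ge\rho_1m^2$. Hence

$$
\operatorname{Var}\xi_t^1\le(1+o(1))(1-\rho_1m^2)\,z^+/k .
$$

The ratio $(s-\rho_1m)^2/(1-\rho_1m^2)$ decreases on $[0,1]$, since its derivative has the sign of $sm-1$. So the Gaussian tail bound is weakest at $m=1$, whatever the likelihood weights were, and $\Pr[t\text{ active}]\le e^{-(F-o(1))k}$.

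The expected active duration is therefore at most $(1+\log k)e^{-ck}+2e^{-(\Delta-o(1))k}=o(1)$. ∎

**Lemma B.5 (leaving is fast).** *Fix a stretch of consecutive steps in one phase, of duration at least $e^{(G+\Delta)k}$. With high probability, $r_t=o(1)$ at some point of the stretch.*

*Proof.* Cut the stretch into windows, each made of two halves of duration in $[\log k,1+\log k]$, and ignore any remainder. For a window with halves $[t_0,t_1)$ and $[t_1,t_2)$, define

$$
Y=\sum_{t_0\le i<t_1}\omega_{t_1,i}\sqrt{2a_i}\,\beta_i\,\langle(I-\Pi)u_1,\zeta_i\rangle .
$$

This noise lies in the kernel of $A$, where the likelihood cannot damp it. Using $2a_i\ge1-(1-a_i)^2$ and telescoping,

$$
\operatorname{Var}Y\ge(1-\rho-o(1))\,z^-/k .
$$

Call the window *good* if $Y\le-(1-s)$. The windows are good independently, each with probability at least $e^{-(G+o(1))k}$. There are at least $e^{(G+\Delta-o(1))k}$ windows, so with high probability one is good.

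Condition on which window is the last good one. For $t_1\le t\le t_2$ in that window, write

$$
\xi_t^1=\omega_tY+\xi_t',\qquad \omega_t=\prod_{t_1\le i<t}(1-a_i).
$$

The term $\omega_tY$ is the entire contribution of the vectors $(I-\Pi)\zeta_i$ from the first half. So the variables $\xi_t'$ are independent of $Y$ and of the later windows, and the conditioning leaves their law unchanged. They are centered Gaussians of variance at most $3/k$, by the covariance bounds in the proof of Lemma B.4. Hence, with high probability, the steps of the second half with $\xi_t'>\theta/8$ have total duration $o(1)$.

At any other step of the second half with $r_t\le\omega_t+\theta/8$, inequality (10) gives

$$
x_t^1\le-(1-s)\omega_t+\rho+(1-\rho)\omega_t+\tfrac\theta4+o(1)=\rho+(s-\rho)\omega_t+\tfrac\theta4+o(1)\le s+\tfrac\theta2 .
$$

So $p_1(t)\le e^{-\theta k/2}$ there, by (13). Now $r_{t_1}\le1=\omega_{t_1}$, and

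$$
r_{t+1}-\omega_{t+1}=(1-a_t)(r_t-\omega_t)+a_tp_1(t).
$$

By induction, $r_t\le\omega_t+o(1)$ throughout the second half. Finally, $\omega_{t_2}\le1/k$. ∎

*Proof of Theorem 3.2.* By Lemma B.3, $r_t=o(1)$ with high probability when the first phase begins. We show that each of the boundedly many phases preserves this property.

If a phase has duration at most $e^{(F-\Delta)k}$, apply Lemma B.4. Otherwise $\tau\le e^{E'K}$ forces $F-\Delta\le E'+o(1)$, so (12) gives $F\ge G+2\Delta$. Take a final stretch of the phase with duration between $e^{(F-\Delta)k}$ and $2e^{(F-\Delta)k}$. By Lemma B.5, $r_t=o(1)$ somewhere in this stretch. By Lemma B.4, it stays so until the phase ends. Therefore $r_T=o(1)$ with high probability.

It follows that $p_1(T)=o(1)$ with high probability, by Lemma B.3 if $T$ is hot, and by (14) and (15) if $T$ is cold. The atoms are nearly orthogonal, so $\langle\widehat x,u_1\rangle=o(1)$ and $\|\widehat x-x^*\|\ge1-o(1)$.

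If the raw iterate satisfies $\|x_T-u_1\|\le\frac12$ while $r_T=o(1)$, then Lemma B.1 gives $\xi_T^1\ge\frac12-\rho-o(1)$ and $\max_j\xi_T^j\le5$. This has probability $o(1)$ by Lemma B.2. The first claim of the theorem follows.

For step bound $1$, the only change is that $\Theta=2z^+/k$, so Lemma B.4 holds with $F/2$ in place of $F$. We have $F_{\rm in}(z)\ge(1-2\rho)/(1-\rho)$ for $z\le\frac12$, and $F_{\rm in}(z)\ge(1-\rho)/2$ for $\frac12\le z\le1$. Thus $F_{\rm in}/2\ge(R-2)/(4R)>E'$ on $(0,1]$, and we can choose the partition so that $F/2\ge E'+2\Delta$ in every phase. Lemma B.4 then covers each phase in full, and the conclusion follows as before. ∎
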